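# Minimax Rates for Learning State Abstractions in Hidden-Parameter Block MDPs from Independent Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The tasks of a hidden-parameter block MDP (HiP-BMDP) have different latent dynamics and one common state abstraction. Zhang et al. (2021) bound the value error of a given abstraction through the aggregate number of samples, with no explicit dependence on the number of tasks. We determine how much of this survives when the abstraction must be learned.

Suppose that $N$ tasks with $S\ge4$ latent states and $A$ actions share an unknown emission distribution, and that the decoder lies in a finite class $\Phi$. The learner has $n\ge N$ i.i.d. transitions whose actions depend only on the task and latent state. Put $K=NS^2A$ and $L=\log|\Phi|$. In the worst case over classes of this size, the minimax bisimulation error, averaged over the data distribution, is within absolute constants of
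$$\min\left\{1,\ \sqrt{\frac Ln}+\Big(\frac{KL}{n^2}\Big)^{1/4}+\Big(\frac{K^2L}{n^3}\Big)^{1/4}\right\}.$$
The dependence on $N$ cannot be removed, even when the hidden parameter takes only two values. However, the required sample size is sublinear in $K$, whereas existing likelihood-based guarantees are linear in $K$.

## 1 Introduction

A main reason to train on many control tasks together is that data from all of them can be spent on one representation. Zhang et al. (2021) formalize this with the HiP-BMDP, in which a hidden parameter selects the latent dynamics and all tasks share the map from latent states to observations. The sampling term in their Theorem 4 depends on visit counts summed over tasks. The abstraction is an input to that theorem, and its error enters as a separate term. One would like to bound this term by the aggregate sample size too, ideally by $\sqrt{\log|\Phi|/n}$.

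Later analyses do account for learning the representation (Cheng et al., 2022; Agarwal et al., 2023). They fit it by maximum likelihood together with a model for every task. For unrestricted latent dynamics, this gives an error bound no better than $\sqrt{(\log|\Phi|+NS^2A)/n}$. That bound is informative only once each task has enough data to estimate its own latent transition table.

In this work, we show that the optimal rate for independent transitions lies between these two, and we find it up to absolute constants. The optimal learner does not estimate the dynamics of any task. It tests whether the observations merged by one candidate abstraction can be told apart by another.

**Key contributions.** All results assume shared emissions, a finite realizable decoder class, and the sampling model of Section 3.1.

1. We prove a lower bound that grows with the number of tasks, for both bisimulation error and $Q$ error. It also covers learners that leave $\Phi$ and use up to $\exp(\sqrt{|\Phi|}/8)$ abstract states.
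2. We give an algorithm whose average bisimulation error matches this bound in $N,S,A,|\Phi|$ and $n$, with no logarithmic gap. Its error tends to zero as tasks are added, even if the mean number of transitions per task stays fixed.
3. We show that, for large $S$ and $n\ge NS^2A$, joint maximum likelihood can have error of order $\sqrt{NS^2A/n}$ under any data-independent penalty on decoders. A better analysis of that estimator therefore cannot reach the optimal rate.

## 2 Background

We write $[k]=\{1,\dots,k\}$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between lines.

A **block MDP** (Du et al., 2019) has latent states $s$, actions $a$, and observations $x\sim q(\cdot|s)$ in a finite set $\mathcal X$ of arbitrary size.

**Assumption 1 (Block structure and realizability).** There are at most $S$ latent states. The supports of the distributions $q(\cdot|s)$ are disjoint, so a decoder $\phi^*$ recovers $s$ from $x$. The learner knows a class $\Phi$ of maps $\mathcal X\to[S]$ with $\phi^*\in\Phi$ and $|\Phi|\ge2$.

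A **hidden-parameter MDP** (Doshi-Velez & Konidaris, 2016) is a family of MDPs whose kernels $T_\theta$ are indexed by $\theta\in\Theta$. A **HiP-BMDP** (Zhang et al., 2021) places such a family on the latent states of a block MDP. The emission $q$, mean reward $R(s,a)\in[0,1]$, action set $[A]$ and discount $\gamma\in(0,1)$ do not depend on $\theta$.

**Closeness testing** asks whether two unknown distributions on $K$ symbols are equal or $\varepsilon$-far apart. With failure probability $e^{-L}$, its sample complexity is of order
$$\frac{L+\sqrt{KL}}{\varepsilon^2}+\frac{K^{2/3}L^{1/3}}{\varepsilon^{4/3}}\tag{1}$$
(Diakonikolas et al., 2021). We will find the same expression for abstraction learning. Our algorithm runs many comparisons on overlapping samples, and we control the overlap with the following inequality.

**Theorem 1 (Generalized Hölder inequality; Finner, 1992).** *Let $(Y_j)$ be finitely many independent random variables, and let each $f_e\ge0$ be a function of $(Y_j)_{j\in I_e}$. If weights $w_e>0$ satisfy $\sum_{e:\,j\in I_e}w_e\le1$ for every $j$, then*
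$$\mathbb E\prod_ef_e\le\prod_e\big(\mathbb Ef_e^{1/w_e}\big)^{w_e}.$$

## 3 The Abstraction Learning Setting

We define the data and the error in Section 3.1, give the algorithm in Section 3.2, and state the bounds in Section 3.3.

### 3.1 The Model

Fix tasks $\theta_1,\dots,\theta_N$. The replay buffer contains $n$ i.i.d. tuples $(i,x,a,r,x')$, generated by
$$(i,s,a)\sim\mu,\quad x\sim q(\cdot|s),\quad r\sim\mathrm{Bernoulli}(R(s,a)),\quad s'\sim T_{\theta_i}(\cdot|s,a),\quad x'\sim q(\cdot|s').$$
Each draw uses fresh randomness. Rewards in $[0,1]$ reduce to binary rewards by random rounding.

The distribution $\mu$ is arbitrary, so tasks may have different weights and visit different states. The model covers, for example, recording one transition per episode after a fixed-length roll-in followed by a uniformly random action. The learner knows none of $\mu,q,R,T_{\theta_i}$.

Let $P_i(x,a)$ be the law of $(r,x')$ given $(i,x,a)$. For an abstraction $\phi$, draw $(i,x,a)$ as above. Then draw $\tilde x$ independently from the conditional law of $x$ given $(i,a,\phi(x))$. The **bisimulation error** is
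$$\epsilon(\phi)=\mathbb E\,\|P_i(x,a)-P_i(\tilde x,a)\|_1\in[0,2].$$
This is an average-case counterpart of the errors $\epsilon_R,\epsilon_T$ of Zhang et al. (2021), which take suprema over merged observations. It bounds the average difference both in rewards and in laws of the next abstract state.

### 3.2 Learning the Abstraction

Assume $n$ is even, dropping one transition if necessary. Split the buffer into a training half and a test half. For a candidate $\phi\in\Phi$ and a challenger $\psi\in\Phi$, write
$$u_j=\phi(x_j),\qquad t_j=\psi(x_j),\qquad y_j=(i_j,a_j,r_j,\psi(x_j')).$$
We call $y_j$ the label of transition $j$. Let $n_t$ count the training transitions with $t_j=t$. The score $Z(\phi,\psi)$ is computed as follows.

1. **Pair.** For each $u$, pair consecutive test transitions with $u_j=u$, leaving at most one unpaired.
2. **Trim.** Call a test transition $j$ *excess* if at least $n_{t_j}$ earlier test transitions have the same value of $t$. Discard a pair $(j,j')$ if it contains an excess transition or if $t_j=t_{j'}$. Let $E$ be the set of remaining pairs.
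3. **Allocate.** Give each training transition load zero, and process $E$ in order. For $e=(j,j')$, put $\ell_e=\min(n_{t_j},n_{t_{j'}})\ge1$. Let $I_e$ be the $\ell_e$ least loaded training transitions with value $t_j$, breaking ties by index. Define $I'_e$ likewise for $t_{j'}$. Add $1/\ell_e$ to the load of each member of $I_e\cup I_e'$.
4. **Classify.** With $\operatorname{sign}(0)=0$, set
$$g_e(y)=\operatorname{sign}\big(\#\{k\in I_e:y_k=y\}-\#\{k\in I'_e:y_k=y\}\big),$$
$$Z(\phi,\psi)=\sum_{e=(j,j')\in E}\big(g_e(y_j)-g_e(y_{j'})\big).$$

The learner returns
$$\hat\phi\in\arg\min_{\phi\in\Phi}\max_{\psi\in\Phi}Z(\phi,\psi).\tag{2}$$
It has no tuning parameters and computes $|\Phi|^2$ scores, each in time polynomial in $n$.

Two candidates can intersect in $S^2$ cells, so a closeness test on their common refinement would face an alphabet of order $NS^3A$. Step 3 avoids this extra factor of $S$ by reusing the training data of a state in all comparisons that involve it. The loads limit the dependence caused by this reuse.

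### 3.3 Theoretical Analysis

Throughout, $K=NS^2A$. For $k,L>0$, define
$$\rho(k,L)=\sqrt{\frac Ln}+\Big(\frac{kL}{n^2}\Big)^{1/4}+\Big(\frac{k^2L}{n^3}\Big)^{1/4}.$$

**Value Bounds.** Let $Q_i^*$ be the optimal $Q$ function of task $i$. The **$Q$ error** of an abstraction is
$$\epsilon_Q(\phi)=\min_f\mathbb E\,|Q_i^*(x,a)-f(i,\phi(x),a)|.$$
This error remains even if every hidden parameter is revealed after $\phi$ is chosen.

The value $Q_i^*(x,a)$ is the mean of $r+\gamma V_i^*(x')\in[0,1/(1-\gamma)]$ under $P_i(x,a)$. Taking $f$ to be the conditional mean of $Q_i^*$ gives
$$\epsilon_Q(\phi)\le\mathbb E|Q_i^*(x,a)-Q_i^*(\tilde x,a)|\le\frac{\epsilon(\phi)}{2(1-\gamma)}.\tag{3}$$

**Finite Sample Analysis.** The next two theorems are our main results.

**Theorem 2 (Upper bound).** *Under Assumption 1 and the sampling model of Section 3.1, for every $\delta\in(0,1)$, the abstraction (2) satisfies*
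$$\epsilon(\hat\phi)\le C\,\rho\big(K,\log(|\Phi|/\delta)\big)$$
*with probability at least $1-\delta$.*

The proof is in Appendices A and B. It needs no coverage, separation or task diversity condition, and the bound does not depend on $|\mathcal X|$.

Call a learner *admissible* if its output always either belongs to $\Phi$ or takes at most $\exp(\sqrt{|\Phi|}/8)$ values. It may be randomized. Some restriction is needed, since the identity map has zero error.

**Theorem 3 (Lower bound).** *Let $S\ge4$, $A\ge1$, $M\ge2$ and $n\ge N\ge1$. For each of the two inequalities below, there is a class $\Phi$ of size $M$ with the following property. For every admissible learner, there is an instance of the model, satisfying Assumption 1 and with equally weighted tasks, on which that inequality holds with probability at least $1/10$:*
$$\text{(a)}\quad\epsilon(\hat\phi)\ge c\min\{1,\rho(NS^2A,\log M)\},$$
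$$\text{(b)}\quad\epsilon_Q(\hat\phi)\ge\frac{c\,\gamma}{1-\gamma}\min\{1,\rho(NSA,\log M)\}.$$

The instances are in Section 4 and the proof is in Appendix C.

Theorems 2 and 3(a) give the minimax rate in the abstract, at confidence $0.95$. Equivalently, for $n\ge N$ and $\varepsilon$ below an absolute constant, expression (1) with $L=\log|\Phi|$ is the sample size that is necessary and sufficient for error $\varepsilon$. In the range $\rho\le1$, the task-free rate $\sqrt{L/n}$ is therefore attainable exactly when $NS^2A=O(\log|\Phi|)$.

If the mean number of transitions per task is $m=n/N\ge1$, the same condition reads
$$N\gtrsim\log|\Phi|\left(\frac1{m\varepsilon^2}+\frac{S^2A}{m^2\varepsilon^4}+\frac{S^4A^2}{m^3\varepsilon^4}\right).$$
Even for one task, with $\varepsilon$ and $|\Phi|$ fixed, $O(S^{4/3}A^{2/3})$ transitions suffice. This is sublinear in the size of the latent transition table.

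The guarantee extends to unseen tasks. Let each $\theta$ have a sampling distribution $\mu_\theta$ on latent state-action pairs, and let $\epsilon(\phi;\theta)$ be the error on that single task.

**Corollary 1 (Transfer bound).** *In the setting of Theorem 2, suppose that $\theta_1,\dots,\theta_N$ are i.i.d. from $P_\Theta$ and $\mu(i,s,a)=\mu_{\theta_i}(s,a)/N$. Put $L=\log(|\Phi|/\delta)$. With probability at least $1-2\delta$,*
$$\mathbb E_{\theta\sim P_\Theta}\,\epsilon(\hat\phi;\theta)\le C\rho(K,L)+4L/N.$$

*Proof.* For fixed $\phi$, the variables $Y_i=\epsilon(\phi;\theta_i)/2\in[0,1]$ are i.i.d. and satisfy $\mathbb Ee^{-Y_i}\le e^{-\mathbb EY_i/2}$. Markov's inequality gives $N\mathbb EY_1/2\le\sum_iY_i+L$, except with probability $e^{-L}$. Since $\sum_iY_i=N\epsilon(\phi)/2$, a union bound over $\Phi$ and Theorem 2 complete the proof. ∎

## 4 Examples & Results

**Environments.** Let $G=\lfloor S/4\rfloor$. Take $B=G$ for Theorem 3(a) and $B=1$ for Theorem 3(b). There are two kinds of latent state.

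- Start states $(g,b)\in[G]\times\{\pm1\}$ have reward zero.
- Absorbing states $(o,z)\in[B]\times\{\pm1\}$ have reward $(1+z)/2$ and are observed directly.

A start state is observed as $(g,w)$ with $w\in\{\pm1\}^M$. For an unknown $v\in[M]$, we have $w_v=b$, and the other coordinates are independent fair signs. The class $\Phi$ consists of the $M$ maps $\phi_v(g,w)=(g,w_v)$, each acting as the identity on absorbing states.

Call $\omega=(g,a,o)$ a *cell*, and let $D=GAB$ be the number of cells. A hidden parameter $\theta=(h,\sigma)$ consists of a distribution $h$ on cells and a sign $\sigma_\omega$ for each cell. For $\eta\in(0,1/2]$, define the probability distribution
$$\nu_\theta(\omega,b,z)=\frac14\Big[(1-\eta)h(\omega)+\frac\eta D(1+\sigma_\omega bz)\Big].\tag{4}$$
The kernel $T_\theta$ on start states is the conditional law of $(o,z)$ given $(g,b,a)$ under $\nu_\theta$. With probability $1/2$, a transition of task $\theta$ is drawn from $\nu_\theta$. Otherwise it uses a uniform absorbing state and a uniform action.

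**Multi-Task Setting.** Draw the $N$ hidden parameters independently from one of three priors, where $m=n/N$. Each prior yields one term of $\rho$.

| Prior | $h$ | $\sigma$ | Term obtained |
|---|---|---|---|
| I | uniform | all $+1$ | first |
| II | uniform | independent fair signs | second |
| III | $\mathrm{Dirichlet}(m/D,\dots,m/D)$ | independent fair signs, independent of $h$ | third |

Prior III is needed only when $m<D$. Under priors I and II, every task samples every latent state-action pair with probability at least $1/(SA)$. The difficulty there is not caused by poor coverage.

**A Two-Valued Hidden Parameter.** For $S=4$ and $A=1$, the family consists of the two kernels $T_\sigma(z|b)=(1+\eta\sigma bz)/2$. The learner may know both. For a suitable $\eta$, prior II still forces error of order
$$\min\{1,\ (N\log M)^{1/4}/\sqrt n\}.$$
Because each task's sign is unknown, a single transition says nothing about $v$. The evidence comes from pairs of transitions in the same task, and there are only about $n^2/N$ such pairs.

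This is consistent with Theorem 4 of Zhang et al. (2021), whose sampling term does not grow with $N$ on this example. The dependence on $N$ enters through their approximation terms once the abstraction is learned from the buffer.

**Evaluating Joint Model Fitting.** Penalized joint maximum likelihood selects the $\phi\in\Phi$ that maximizes
$$\max_{T_1,\dots,T_N,\,q}\ \sum_j\log\Big[T_{i_j}\big(\phi(x'_j)\mid\phi(x_j),a_j\big)\,q\big(x'_j\mid\phi(x'_j)\big)\Big]-\operatorname{pen}(\phi).$$
The inner maximum runs over all latent kernels and all emissions supported on the blocks of $\phi$.

**Proposition 1 (Suboptimality of joint fitting).** *Let $S\ge6000$ and $n\ge K$. There is a class of two decoders such that, for every penalty independent of the data, some instance of the model with zero rewards makes this estimator have error $\sqrt{K/(2000n)}$ with probability at least $0.9$.*

The proof is in Appendix D. At $n=K$ this error is a constant, while (2) has error $O(K^{-1/4})$ at any fixed confidence.

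**Fixed Budgets per Task.** Suppose each task supplies exactly $m$ independent transitions. The proof of Theorem 3 still applies. Theorem 2 holds with failure probability $2\delta$ provided $m\ge6\log(N/\delta)$. To see this, draw $\lfloor Nm/2\rfloor$ uniform task labels and serve each with an unused transition from that task. By a Chernoff bound, some task runs out with probability at most $Ne^{-m/6}$.

## 5 Related Work

In **multi-task reinforcement learning**, Brunskill & Li (2013) study tabular tasks drawn from finitely many types. The closest guarantees for learned representations are those of Cheng et al. (2022) and Agarwal et al. (2023). Their likelihood analysis bounds the average squared model error by order $(\log|\Phi|+N\log|\Upsilon|)/n$, where $\Upsilon$ is a class of task-specific factors. Covering all latent kernels requires $\log|\Upsilon|\gtrsim S^2A$. Those works also handle exploration and general low-rank MDPs, and they estimate entire models. Our improvement concerns the abstraction under shared emissions. Jedra et al. (2023) give nearly optimal decoding guarantees for a single block MDP without a decoder class.

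In **meta-learning**, it is known that a representation can be learned from tasks too small to be learned individually. Niu et al. (2024) obtain rates for linear subspaces that include a term growing with the number of tasks, and their lower bound also randomizes the task parameters. Aliakbarpour et al. (2024) treat classification with very few samples per task. For noiseless juntas, Beretta et al. (2025) show that feature selection has a square-root dependence on the size of the truth table, analogous to our second term. The failure of maximum likelihood under many nuisance parameters goes back to Neyman & Scott (1948).

Several of our tools come from **distribution testing**. Expression (1) is due to Diakonikolas et al. (2021), following Chan et al. (2014). Gerber et al. (2023) show that comparing empirical counts gives an optimal classifier for closeness testing, and our Lemma 1 is a fixed-sample version of their Poisson estimates. Random sign perturbations follow Paninski (2008), and masking light cells with heavy ones follows Batu et al. (2013). Selection by pairwise tests is classical (Devroye & Lugosi, 2001) and was used for value functions by Xie & Jiang (2021). The additional steps here are the load-balanced comparison of many overlapping pairs of states, and the construction of normalized transition kernels that hide a decoder.

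## 6 Discussion

We have determined the minimax cost of learning a HiP-BMDP abstraction from independent transitions. The aggregate sample size must grow with the number of tasks, but only as $N^{1/2}$ or $N^{2/3}$.

The upper bound controls average error, requires exact realizability and shared emissions, and enumerates $\Phi$. It does not cover dependent transitions from long trajectories, and the lower bound does not cover adaptive data collection. The hard class uses an observation space exponential in $|\Phi|$, and the factor $S^2A$ uses a high-dimensional hidden parameter. Particular classes and low-dimensional families may be easier, although the two-valued example shows that low dimension alone does not remove $N$. Finally, for $\gamma\ge1/2$, our bounds on $Q$ error match in every parameter except $S$. That gap remains open.

## References

- A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang, X. Zhang. Provable benefits of representational transfer in reinforcement learning. COLT, 2023.
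- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.
- T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.
- L. Beretta, N. Harms, C. Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.
- E. Brunskill, L. Li. Sample complexity of multi-task reinforcement learning. UAI, 2013.
- S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.
- Y. Cheng, S. Feng, J. Yang, H. Zhang, Y. Liang. Provable benefit of multitask representation learning in reinforcement learning. NeurIPS, 2022.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. STOC, 2021.
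- F. Doshi-Velez, G. Konidaris. Hidden parameter Markov decision processes: A semiparametric regression approach for discovering latent task parametrizations. IJCAI, 2016.
- S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. ICML, 2019.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.
- P. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.
- Y. Jedra, J. Lee, A. Proutière, S.-Y. Yun. Nearly optimal latent state decoding in block MDPs. AISTATS, 2023.
- K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.
- J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
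- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.
- A. Zhang, S. Sodhani, K. Khetarpal, J. Pineau. Learning robust state abstractions for hidden-parameter block MDPs. ICLR, 2021. arXiv:2007.07206.

## A Bounds for a Single Comparison

We use two standard facts.

- **Negative association** (Joag-Dev & Proschan, 1983). If $X$ is multinomial and the functions $f_y\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_yf_y(X_y)\le\prod_y\mathbb Ef_y(X_y)$.
- **Sub-Gaussian centering** (Vershynin, 2018, Sections 2.5–2.6). If $\mathbb Ee^{\xi^2/b^2}\le2$, then $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{C\lambda^2b^2}$ for all real $\lambda$.

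**Lemma 1.** *Let $X,X'$ be independent histograms of $\ell\ge1$ draws from distributions $p,p'$ on a finite set. Put $d_y=|p_y-p'_y|$ and $F=\sum_y(p_y-p'_y)\operatorname{sign}(X_y-X'_y)$. Then*
$$\mathbb EF\ge\frac18\sum_y\frac{d_y^2}{d_y+\sqrt{\max(p_y,p_y')/\ell}+1/\ell},$$
*and $\mathbb Ee^{-\lambda(F-\mathbb EF)}\le e^{C\lambda^2/\ell}$ for all $\lambda\ge0$.*

*Proof.* Fix $y$ with $p_y>p'_y$, and abbreviate these numbers to $p,p'$ and their difference to $d$. The opposite case is symmetric.

*Mean.* The variable $X_y-X'_y$ is a sum of $\ell$ independent steps in $\{-1,0,1\}$. A step equals $-1$ with probability $p'(1-p)$ and $+1$ with probability $p'(1-p)+d$. We may therefore generate it as a forced $+1$ with probability $d$, a fair sign with probability $2p'(1-p)$, and zero otherwise. Thus $X_y-X'_y$ has the law of $U+W_V$, where $U$ and $V$ count the first two types of step and $W$ is an independent simple random walk.

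For integers $u\ge1$ and $v\ge0$, symmetry gives
$$\mathbb E\operatorname{sign}(u+W_v)=\Pr(-u\le W_v<u)\ge\tfrac12\Pr(|W_v|\le u).$$
By Chebyshev's inequality, $\Pr(|W_v|\le2\sqrt v)\ge3/4$. Among integers with the parity of $v$, the interval $[-2\sqrt v,2\sqrt v]$ contains at most $2\sqrt v+1$, and $[-u,u]$ contains at least $u$. On these integers, the mass of $W_v$ is nonincreasing in absolute value. Hence
$$\Pr(|W_v|\le u)\ge\frac38\cdot\frac u{u+\sqrt v}.$$

For $u=0$ the expected sign is zero. Let $U',V'$ be the corresponding counts for $\ell-1$ steps. With $0/0=0$, size-biasing and Jensen's inequality give
$$\mathbb E\frac U{U+\sqrt V}=\ell d\;\mathbb E\frac1{1+U'+\sqrt{V'}}\ge\frac{\ell d}{1+\ell d+\sqrt{2\ell p}}.$$
Since $3/(16\sqrt2)\ge1/8$, multiplying by $3d/16$ and summing over $y$ proves the first claim.

*Lower tail.* Chernoff's bound gives
$$\Pr(X_y\le X_y')\le\inf_{\lambda\ge0}e^{\ell[p(e^{-\lambda}-1)+p'(e^\lambda-1)]}=e^{-\ell(\sqrt p-\sqrt{p'})^2}\le e^{-\ell d^2/(4p)}.$$
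The variable $\xi_y=d\,(1-\operatorname{sign}(X_y-X'_y))$ lies in $[0,2d]$ and vanishes outside this event. Therefore $\mathbb Ee^{\ell\xi_y^2/(16p)}\le2$, and so $\mathbb Ee^{\lambda(\xi_y-\mathbb E\xi_y)}\le e^{C\lambda^2p_y/\ell}$.

For all $y$ with $p_y>p'_y$, the variable $\xi_y$ is nonincreasing in $X_y$ and nondecreasing in $X'_y$. Apply negative association first to $X$ given $X'$, and then to $X'$. For $\lambda\ge0$, this gives
$$\mathbb E\exp\Big(\lambda\sum_{y:\,p_y>p'_y}(\xi_y-\mathbb E\xi_y)\Big)\le e^{C\lambda^2/\ell}.$$
The same bound holds for the symbols with $p_y<p'_y$, with the two samples exchanged in the definition of $\xi_y$. Since $F=\sum_{y:\,d_y>0}(d_y-\xi_y)$, Cauchy–Schwarz combines the two bounds. ∎

## B Proof of the Upper Bound

Put $L=\log(6|\Phi|/\delta)$, so that $1\le L\le C\log(|\Phi|/\delta)$. We may assume $n\ge\max(S,2)$, since otherwise $\rho(K,L)\ge1$ and the claim is trivial.

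Let $p_s$ be the law of $(i,a,r,s')$ given latent state $s$. Its alphabet has size at most $J=2NAS$. Define
$$H(u)=\mathbb E\|p_s-p_{\tilde s}\|_1,\qquad\kappa(\phi)=\mathbb EH(\phi(x)),$$
where $s,\tilde s$ are independent draws from the law of $\phi^*(x)$ given $\phi(x)=u$.

We repeatedly use the fact that $x$ is independent of $(i,a,r,x')$ given $s$. Also, Steps 1–3 of the algorithm depend only on $\mathbf x=(x_1,\dots,x_n)$. Given $\mathbf x$, the pairs and training sets are therefore fixed, the labels are independent, and the law of $y_j$ depends only on $\phi^*(x_j)$.

**Lemma 2.** *Every abstraction satisfies $\epsilon(\phi)\le4\kappa(\phi)$.*

*Proof.* Let $\bar p_u=\mathbb E[p_s\mid\phi(x)=u]$. Emissions have disjoint supports, so replacing $x'$ by $s'$ preserves the distances in the definition of $\epsilon$. The triples $(i,a,x)$ and $(i,a,\tilde x)$ have the same law. The triangle inequality then gives
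$$\epsilon(\phi)\le2\,\mathbb E\|p_s(\cdot|i,a)-\bar p_{\phi(x)}(\cdot|i,a)\|_1.$$
Given $x$, the pair $(i,a)$ follows the marginal of $p_s$. For any two joint laws $p,\bar p$,
$$\sum_{i,a}p(i,a)\|p(\cdot|i,a)-\bar p(\cdot|i,a)\|_1\le\|p-\bar p\|_1+\sum_{i,a}|p(i,a)-\bar p(i,a)|\le2\|p-\bar p\|_1.$$
Thus $\epsilon(\phi)\le4\mathbb E\|p_s-\bar p_{\phi(x)}\|_1$, which is at most $4\kappa(\phi)$ by convexity. ∎

**Lemma 3.** *Every final load is at most $2$, and $\sum_{e\in E}1/\ell_e\le S$.*

*Proof.* After trimming, at most $n_t$ pairs have an endpoint with value $t$. Each adds total load one to the $n_t$ training transitions with that value, so their mean load is at most one. Adding a common amount of at most one to the least loaded transitions preserves the property that any two loads differ by at most one. Hence every load is at most two.

For the second claim, use $1/\ell_e\le1/n_{t_j}+1/n_{t_{j'}}$. In the sum over $e$, each value of $t$ contributes at most one. ∎

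*Proof of Theorem 2.* We use six events for each member of $\Phi$. Each fails with probability at most $e^{-L}$, so all hold together with probability at least $1-\delta$.

*The true decoder has a small score.* Take $\phi=\phi^*$ and any $\psi$. Condition on $\mathbf x$ and the training half. The two labels in each pair have the same law. Thus $Z(\phi^*,\psi)$ has mean zero and is a sum of at most $n/2$ independent terms in $[-1,1]$. Hoeffding's inequality gives the first event, $Z(\phi^*,\psi)\le\sqrt{nL}$. By (2),
$$Z(\hat\phi,\phi^*)\le\max_\psi Z(\hat\phi,\psi)\le\max_\psi Z(\phi^*,\psi)\le\sqrt{nL}.\tag{5}$$

*The score against the true decoder is rarely far below its mean.* Now fix any $\phi\in\Phi$ and take $\psi=\phi^*$. For $e=(j,j')$, define
$$F_e=\sum_y\big(p_{t_j}(y)-p_{t_{j'}}(y)\big)g_e(y),\qquad F=\sum_{e\in E}F_e,\qquad\Gamma=\sum_{e\in E}\|p_{t_j}-p_{t_{j'}}\|_1.$$
Given $\mathbf x$ and the training half, $Z(\phi,\phi^*)$ has mean $F$. Hoeffding's inequality gives the second event, $Z(\phi,\phi^*)\ge F-\sqrt{nL}$.

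Next condition on $\mathbf x$ only. The sets $I_e$ and $I'_e$ are disjoint, so Lemma 1 applies to $F_e$ with $\ell=\ell_e$. By Lemma 3, the weights $w_e=1/(2\ell_e)$ satisfy the hypothesis of Theorem 1 for the sets $I_e\cup I'_e$. With all expectations conditional on $\mathbf x$, and for $\lambda\ge0$,
$$\mathbb Ee^{-\lambda(F-\mathbb EF)}\le\prod_e\Big(\mathbb Ee^{-2\ell_e\lambda(F_e-\mathbb EF_e)}\Big)^{1/(2\ell_e)}\le e^{2C\lambda^2|E|}.$$
Since $|E|\le n/4$, Chernoff's bound gives the third event, $F\ge\mathbb E[F|\mathbf x]-C\sqrt{nL}$.

*The mean is large when $\Gamma$ is large.* Sum the first bound of Lemma 1 over $e$ and apply Cauchy–Schwarz over $(e,y)$. Using $\sum_y\sqrt{\max(p_y,p'_y)}\le\sqrt{2J}$, we get
$$\mathbb E[F|\mathbf x]\ge\frac{\Gamma^2/8}{\Gamma+\sum_e\sqrt{2J/\ell_e}+J\sum_e1/\ell_e}\ge\frac{\Gamma^2/8}{\Gamma+\sqrt{Kn}+2K}.$$
The last step uses Lemma 3, $JS=2K$, and $\sum_e\ell_e^{-1/2}\le\sqrt{nS/4}$. Therefore
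$$Z(\phi,\phi^*)\ge\frac{\Gamma^2/8}{\Gamma+\sqrt{Kn}+2K}-C\sqrt{nL}.\tag{6}$$

*The quantity $\Gamma$ is large when $\kappa$ is large.* Since $0\le H\le2$, Hoeffding's inequality gives the fourth event,
$$\sum_{j\text{ in test half}}H(u_j)\ge n\kappa(\phi)/2-\sqrt{nL}.$$
At most $S$ test transitions are unpaired. The sum of $H(u_j)$ over all pairs $(j,j')$ before trimming is thus at least $n\kappa(\phi)/4-\sqrt{nL}/2-S$.

Given the test values $u_j$, the distances $\|p_{t_j}-p_{t_{j'}}\|_1$ for these pairs are independent, lie in $[0,2]$, and have means $H(u_j)$. The fifth event is that their sum falls at most $\sqrt{nL}$ below its conditional mean, again by Hoeffding's inequality.

Let $n'_t$ count the test transitions with value $t$. The number of excess transitions is $\sum_t(n'_t-n_t)_+=\frac12\sum_t|n'_t-n_t|$. Since $\mathbb E(n_t'-n_t)^2\le n\Pr(s=t)$, its mean is at most $\sqrt{nS}/2$. Changing one transition changes it by at most one. McDiarmid's inequality gives the sixth event, that it is at most $\sqrt{nS}/2+\sqrt{nL}$.

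Each excess transition removes at most $2$ from the sum of distances, and pairs with $t_j=t_{j'}$ contribute zero. Since $S\le n$,
$$\Gamma\ge n\kappa(\phi)/4-C\big(\sqrt{nL}+\sqrt{nS}\big).\tag{7}$$

*Conclusion.* Inequalities (6) and (7) hold for every $\phi\in\Phi$, and hence for $\hat\phi$. By (5) and (6),
$$\Gamma^2\le C\sqrt{nL}\,\big(\Gamma+\sqrt{Kn}+K\big),$$
so $\Gamma\le Cn\rho(K,L)$. Also $\sqrt{S/n}\le(KL/n^2)^{1/4}$. Inequality (7) now gives $\kappa(\hat\phi)\le C\rho(K,L)$, and Lemma 2 completes the proof. ∎

## C Proof of the Lower Bound

We use the environments of Section 4. We first show that one abstraction can be accurate for only a few values of $v$, and then that the buffer carries little information about $v$.

### C.1 Error of an Abstraction

For uniform $w\in\{\pm1\}^M$, define
$$\beta_v(\phi)=\frac1G\sum_g\mathbb E\,\big|\mathbb E[w_v\mid\phi(g,w)]\big|,\qquad\mathcal L(\phi)=\{v:\beta_v(\phi)>1/2\}.$$

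**Lemma 4.** *Every output $\phi$ of an admissible learner has $|\mathcal L(\phi)|\le\sqrt M$. If the true index is not in $\mathcal L(\phi)$, then $\epsilon(\phi)\ge\eta/4$ for all hidden parameters. If also $B=1$, then $\epsilon_Q(\phi)\ge\gamma\eta/(8(1-\gamma))$.*

*Proof.* For members of the class, $\mathcal L(\phi_v)=\{v\}$. If $\phi$ takes $S'$ values, Jensen's and Pinsker's inequalities give
$$\sum_v\beta_v(\phi)^2\le\frac2G\sum_g\sum_vI\big(w_v;\phi(g,w)\big)\le2\log S'.$$
The last step uses the independence of the coordinates of $w$. Hence $|\mathcal L(\phi)|\le8\log S'\le\sqrt M$.

Let $v$ be the true index. Fix a task, and write $\nu(g,a)$ for the marginal of (4). Given $(g,a)$, the sign $b$ is fair, so $w$ is uniform. By (4),
$$\Delta_{g,a}:=\big\|T_\theta(\cdot|(g,+1),a)-T_\theta(\cdot|(g,-1),a)\big\|_1=\frac{2\eta}{GA\,\nu(g,a)}.$$
By Jensen's inequality, $\epsilon(\phi)$ is at least the mean distance from $P_i(x,a)$ to its conditional mean given $(i,a,\phi(x))$.

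Condition on a start observation with given $(i,g,a,\phi(x))$. That conditional mean is then a fixed distribution. Meanwhile $P_i(x,a)$ takes two values at distance $\Delta_{g,a}$, with probabilities $(1\pm\beta)/2$, where $\beta=\mathbb E[w_v\mid\phi(g,w)]$. Its mean distance from any fixed point is at least $(1-|\beta|)\Delta_{g,a}/2$. Start observations have probability $1/2$, so averaging gives
$$\epsilon(\phi)\ge\frac\eta2\big(1-\beta_v(\phi)\big).$$
If $B=1$, the two possible values of $Q_i^*(x,a)$ differ by $\gamma\Delta_{g,a}/(2(1-\gamma))$. The same argument applies to any $f(i,\phi(x),a)$ and gives the bound on $\epsilon_Q$. ∎

### C.2 Information in the Buffer

Let $\mathbb P_v$ be the law of the buffer with true index $v$, averaged over the chosen prior. Let $\mathbb Q$ be obtained by redrawing every vector $w$ independently and uniformly. This law does not depend on $v$.

**Lemma 5.** *Let $m=n/N\ge1$. Then*
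$$\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le\begin{cases}n\eta^2&\text{under prior I},\\ n^2\eta^4/(ND)&\text{under prior II},\\ Cn^3\eta^4/(ND)^2&\text{under prior III, if }m\le D.\end{cases}$$

*Proof.* In each start transition, replace $w_v$ by $\zeta=w_vz$. This change of variables is invertible. By (4), $z$ is an independent fair sign, and $(\omega,\zeta)$ can be generated as follows.

- With probability $\eta$ the transition is *light*: $\omega$ is uniform and $\zeta=\sigma_\omega$.
- Otherwise it is *heavy*: $\omega\sim h$ and $\zeta$ is a fresh fair sign.

The variables other than the $\zeta$'s have the same joint law under $\mathbb P_v$ and $\mathbb Q$. Given these variables, the $\zeta$'s are uniform under $\mathbb Q$. Under $\mathbb P_v$ they are independent across tasks, and their law within a task depends only on that task's cells. By the chain rule, it suffices to sum over tasks the expected divergence of this conditional law from uniform.

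Under prior I, the $\zeta$'s are independent with mean $\eta$. Each contributes at most its chi-squared divergence, which is $\eta^2$.

For priors II and III, fix a task with $k$ start transitions and cell sequence $\boldsymbol\omega$. Let $\Lambda\subseteq[k]$ be its set of light transitions. Call a pair of transitions a *collision* if they have the same cell, and call $I\subseteq[k]$ *even* if it can be partitioned into collisions. The signs $\sigma$ are independent of $(\Lambda,\boldsymbol\omega)$, so
$$\mathbb E\Big[\prod_{j\in I}\zeta_j\,\Big|\,\boldsymbol\omega\Big]=\mathbf 1\{I\text{ even}\}\Pr(I\subseteq\Lambda\mid\boldsymbol\omega).$$
We claim that, for even $I$,
$$\Pr(I\subseteq\Lambda\mid\boldsymbol\omega)\le\tau^{|I|/2},\qquad\tau=\begin{cases}\eta^2&\text{under prior II},\\ \dfrac{4\eta^2(m+k)^2}{mD}&\text{under prior III}.\end{cases}\tag{8}$$
Under prior II, $\Lambda$ is independent of $\boldsymbol\omega$, and (8) is an equality.

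Under prior III, the heavy cells form an exchangeable Pólya sequence. After $k'$ heavy draws, of which $k'_\omega$ equal $\omega$, the next equals $\omega$ with probability $(m/D+k'_\omega)/(m+k')$. For a set $\Lambda_0\supseteq I$, compare the probabilities of $(\Lambda_0,\boldsymbol\omega)$ and $(\Lambda_0\setminus I,\boldsymbol\omega)$. By exchangeability, we may generate the members of $I$ last, one collision at a time. A collision contributes the factor $(\eta/D)^2$ when it is light. When it is heavy, it contributes at least
$$(1-\eta)^2\cdot\frac{m/D}{m+k}\cdot\frac1{m+k}.$$
Since $\eta\le1/2$, it follows that $\Pr(\Lambda=\Lambda_0,\boldsymbol\omega)\le\tau^{|I|/2}\Pr(\Lambda=\Lambda_0\setminus I,\boldsymbol\omega)$. Summing over $\Lambda_0\supseteq I$ proves (8).

Let $Y$ be the number of collisions. Each even $I$ is the union of a set of $|I|/2$ collisions, and distinct $I$ require distinct sets. Parseval's identity therefore bounds the conditional chi-squared divergence by
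$$1+\chi^2\le\sum_{I\text{ even}}\tau^{|I|}\le(1+\tau^2)^Y.$$
The conditional KL divergence is at most $\log(1+\chi^2)\le\tau^2Y$.

The count $k$ is binomial with mean $m/2$, also when each task has a fixed budget $m$. Thus $\mathbb E\binom k2\le m^2$. Since $m\ge1$, we also have $\mathbb Ek^p\le Cm^p$ for $p\le6$.

Under prior II, a given pair collides with probability $1/D$, so one task contributes at most $\eta^4m^2/D$. Under prior III, the collision probability is $1/D$ if either transition is light, and $(1+m/D)/(1+m)$ otherwise. Both are at most $2/m$ when $m\le D$. One task then contributes at most
$$\mathbb E\left[\frac{16\eta^4(m+k)^4}{m^2D^2}\cdot\frac{k^2}m\right]\le\frac{C\eta^4m^3}{D^2}.$$
Multiplying by $N$ completes the proof. ∎

*Proof of Theorem 3.* Let $\rho_*$ be the largest of the three terms of $\rho(ND,\log M)$, breaking ties toward the earlier term, and use the corresponding prior. The third term exceeds the second only when $m<D$, so Lemma 5 applies. Set $\eta=c_1\min\{1,\rho_*\}$ with $c_1\le1/2$. For every $v$,
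$$\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le Cc_1^2\log M.$$

Draw $v$ uniformly, and consider the event $v\in\mathcal L(\hat\phi)$. If the buffer is drawn from $\mathbb Q$, this event has probability at most $M^{-1/2}$ by Lemma 4. Suppose it had probability at least $0.9$ when the buffer is drawn from $\mathbb P_v$. Data processing would give
$$Cc_1^2\log M\ge\mathrm{kl}(0.9\,\|\,M^{-1/2})\ge c_0\log M,$$
where $\mathrm{kl}$ is binary relative entropy. An absolute constant $c_0>0$ exists because the ratio of the middle expression to $\log M$ is positive for every $M\ge2$ and tends to $0.45$. For a small absolute $c_1$, this is a contradiction.

Hence some fixed $v,\theta_1,\dots,\theta_N$ give $v\notin\mathcal L(\hat\phi)$ with probability at least $1/10$. Lemma 4 now proves both statements, because $ND\ge NS^2A/64$ when $B=G$, and $ND\ge NSA/8$ when $B=1$. ∎

## D Proof for Joint Model Fitting

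*Proof of Proposition 1.* Let $\mathcal X=[S]^2$, and let $\phi_1,\phi_2$ be the coordinate maps. By symmetry, assume $\operatorname{pen}(\phi_2)\le\operatorname{pen}(\phi_1)$. Take $\phi^*=\phi_1$ with uniform emissions, and let $\mu$ be uniform on $[N]\times\{1,2\}\times[A]$. In every task, latent states 1 and 2 stay fixed with probability $(1+\eta)/2$ and otherwise swap, where $\eta^2=K/(2000n)$. The other states are absorbing. Then $\epsilon(\phi_2)=\eta$.

The likelihood is maximized by empirical frequencies. Up to a term independent of $\phi$, its logarithm equals $n\hat I_\phi$, where $\hat I_\phi$ is the empirical mutual information between the context $e=(i,\phi(x),a)$ and $\phi(x')$. Let $n_e$ count context $e$. Let $\hat T_e$ and $\hat T$ be the conditional and pooled empirical laws of $\phi(x')$. For any reference distribution $U$ whose support contains the data,
$$n\hat I_\phi=\sum_en_e\mathrm{KL}(\hat T_e\|U)-n\,\mathrm{KL}(\hat T\|U).\tag{9}$$

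For $\phi_1$, take $U$ uniform on $\{1,2\}$. Bounding KL by chi-squared divergence gives $\mathbb E[n\hat I_{\phi_1}]\le2NA+n\eta^2$. For $\phi_2$, take $U$ uniform on $[S]$. The subtracted term in (9) then has mean at most $S$. These two nonnegative quantities have total mean at most $3K/S+K/2000\le K/1000$. By Markov's inequality, their sum is below $K/80$ with probability at least $0.92$.

It remains to bound the first term of (9) for $\phi_2$. By Pinsker's inequality and Cauchy–Schwarz, it is at least $W^2/(2n)$, where
$$W=\sum_{e,s'}|n_{e,s'}-n_e/S|$$
and $n_{e,s'}$ counts the transitions with context $e$ and $\phi_2(x')=s'$.

Each of the $K$ differences is a sum of i.i.d. centered variables bounded by one, with total variance $V=(n/K)(1-1/S)\ge1/2$. Its fourth moment is at most $3V^2+V\le5V^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{V/5}$. Hence $\mathbb EW\ge\sqrt{nK/10}$.

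Changing one transition changes $W$ by at most four, so the Efron–Stein inequality gives $\operatorname{Var}W\le8n$. By Chebyshev's inequality, $W^2/(2n)\ge K/80$ except with probability $320/K$. Thus $\hat I_{\phi_2}>\hat I_{\phi_1}$ with probability at least $0.9$, and on this event the estimator selects $\phi_2$. ∎
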